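# A note on normal confidence intervals under stable stopping rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study confidence intervals for a mean when the sample size depends on the data. For i.i.d. observations in $[0,1]$, suppose that replacing one observation changes the sample size $\tau$ by at most $k$. We show that the usual normal interval, widened by an explicit term of order $k/\tau$, is valid in finite samples, and that this order is necessary. The rule need not be monotone or symmetric. A one-sided version covers rules whose sample size does not concentrate, and an arbitrary known rule is covered after adding a penalty determined by the data. For Brownian observations we find the exact price. If an upward shift of the data raises the standard error by at most $L$ times the shift, then the $z$-statistic is stochastically dominated by a standard normal plus an independent exponential with mean $L$. This bound is sharp at every level.

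## 1 Introduction

Several recent results show that a bettor may choose the bet in hindsight without paying for it.

**Theorem 1.1** (Ming et al. [10], Vlassis and Thomas [15], Mathis [8])**.** *The "regret-free" inequality*

$$\mathsf P\left(\sup_{\lambda\in[0,1]}\prod_{i=1}^n(1-\lambda+\lambda E_i)\ge 1/\alpha\right)\le\alpha \tag{1}$$

*holds for independent e-variables $E_1,\dots,E_n$. It also holds for the sequential e-variables obtained by sampling a nonnegative population uniformly without replacement and dividing each draw by the mean of the values not yet drawn. For independent e-variables, Gaffke's statistic is a valid p-value.*

For i.i.d. bounded data, Gaffke's statistic gives an interval with the width of the central limit theorem [11]. The result of Mathis shows that (1) can survive sequential dependence.

It cannot survive all sequential dependence. Stopping an i.i.d. sequence of e-variables produces sequential e-variables, and by the law of the iterated logarithm a suitable stopping time makes the probability in (1) equal to one. The standard remedy is a confidence sequence, which protects against every stopping rule and gives up the normal width. Many rules used in practice are much milder than the worst one.

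This suggests two questions. *First, for which stopping rules does an interval of normal width remain valid in finite samples? Second, what is the exact price of a rule that reacts to the data at a given speed?*

**Theorem 1.2** (The price of optional stopping; *brief & informal*)**.** *Let $X_1,X_2,\dots$ be i.i.d. in $[0,1]$ with mean $\mu$. Let $\tau$ be a stopping time that changes by at most $k$ when one observation is replaced, where $k$ is a positive integer, and put $c=2k+6$. Then for all $z\ge0$,*

$$\mathsf P\left(\sum_{i\le\tau}(X_i-\mu)\ge z\sqrt{\sum_{i\le\tau}(X_i-\mu)^2+c^2}+c\left(4+\frac{z^2}2\right)\right)\le\bar\Phi(z),$$

*where $\bar\Phi$ is the standard normal tail.*

*For Brownian observations, consider the rules whose standard error $\tau^{-1/2}$ rises by at most $L\varepsilon$ when the data are shifted up by $\varepsilon$. The worst-case upper tail of the $z$-statistic over these rules is exactly that of $G+L\xi$, where $G$ is standard normal and $\xi$ is an independent standard exponential.*

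The first bound keeps the normal quantile, and its correction does not grow with the sample size. It involves no horizon and no lower bound on the variance. The second statement interpolates between the $z$-test, at $L=0$, and unrestricted optional stopping. No iterated logarithm appears for any finite $L$, even if $\tau$ ranges over arbitrarily many scales.

Section 2 defines the stopping rules and reviews earlier work. Section 3 states the results in full. Sections 4 and 5 prove the two main theorems.

## 2 Stopping rules

Let $W_1,W_2,\dots$ be independent records in a standard Borel space. Each record contains a value $X_i\in[0,1]$ with mean $\mu$, and possibly other information such as a cost. Write

$$Y_i=X_i-\mu,\qquad S_n=\sum_{i\le n}Y_i,\qquad V_n=\sum_{i\le n}Y_i^2,\qquad M_n(\lambda)=\prod_{i\le n}(1+\lambda Y_i).$$

Let $\bar X_n$ be the sample mean, $Q_n=\sum_{i\le n}(X_i-\bar X_n)^2$ and $\hat\sigma_n^2=Q_n/n$. Events concerning a stopping time $\tau$ are intersected with $\{\tau<\infty\}$. Rules may use external randomness independent of the data, on which we condition.

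**Definition 2.1.** Let $k$ be a positive integer.

(a) A stopping time $\tau$ is *$k$-stable* if $\tau(w')\le\tau(w)+k$ whenever the sequences $w$ and $w'$ differ in one record.

(b) It is *$k$-Lipschitz from below* if $\tau=\lfloor T(X_1,X_2,\dots)\rfloor$ for a measurable $T:[0,1]^{\mathbb N}\to[1,\infty]$ with two properties. When finite, $T$ is determined by the first $\lfloor T\rfloor$ coordinates. Lowering one coordinate by $\delta$ increases $T$ by at most $k\delta$.

Sample size re-estimation is the basic example. Take a pilot sample of size $m$ and set $T=m\,g(\bar X_m,m^{-1}\sum_{i\le m}X_i^2)$, where $g\ge1$ is $A$-Lipschitz in each argument. Both conditions hold for $k\ge3A+1$, whatever the value of $m$.

Condition (b) also holds for every stopping time that is nondecreasing in each value, such as stopping for futility. It is preserved by minima and maxima. It therefore includes rules whose sample size is far from concentrated.

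### 2.1 Existing confidence intervals

We want an interval that (1) is valid in finite samples, (2) allows a data-dependent sample size, and (3) has the width of the normal interval to first order.

Gaffke's interval [11, 15] and the Gaussian-efficient betting interval [7] satisfy the first and third requirements for a sample size fixed in advance. Confidence sequences [6, 17] satisfy the first two. Their width relative to the normal interval is unbounded along a sample path. Deep et al. [3] likewise replace a fixed-sample inequality when random costs determine the sample size.

The theorems of Anscombe [1] and of Chow and Robbins [2] satisfy the last two requirements, with asymptotic coverage. Closest to our work is Woodroofe [18]. His "very weak" expansions for exponential families show that the leading error of a sequential confidence level depends on how the limiting sample size varies with the parameter. Those expansions are asymptotic and are averaged over the parameter. Our results are inequalities that hold for each distribution and each sample size.

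Proschan and Hunsberger [12] compute the worst-case level of the $z$-test under an unrestricted choice of sample size at one interim look. Shin et al. [13] determine the sign of the bias under monotone sampling rules. Wang et al. [16] find the leading error of the $z$-test after certain bandit algorithms.

## 3 Normal intervals at a stopping time

### 3.1 Validity under stable rules

**Theorem 3.1** (Normal tails at a stable stopping time)**.** *Let $k$ be a positive integer and $c=2k+6$. Assume either that*

(a) *the records are i.i.d. and $\tau$ is $k$-stable, or*

(b) *the records are independent and $\tau$ is $k$-Lipschitz from below.*

*Then for every $z\ge0$,*

$$\mathsf P\left(S_\tau\ge z\sqrt{V_\tau+c^2}+c\,(4+z^2/2)\right)\le\bar\Phi(z). \tag{2}$$

*Moreover, for every $\alpha\in(0,1/2]$,*

$$\mathsf P\left(\sup_{0\le\lambda\le1/c}e^{-3c\lambda}M_\tau(\lambda)\ge1/\alpha\right)\le\alpha. \tag{3}$$

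The proof is in Section 4. Inequality (3) is a version of (1) for stopped data. For fixed $k$ and positive variance, the relevant bets are of order $\tau^{-1/2}$, so the restriction on $\lambda$ and the factor $e^{-3c\lambda}$ become negligible. Under (a), the theorem also applies to $1-X_i$ and gives two-sided intervals. Under (b), it gives lower confidence bounds.

### 3.2 Arbitrary rules

Any rule can be stabilized by the Lipschitz envelope construction of McShane [9]. Let $D_n$ be the least number of the first $n$ records that must be replaced for the rule to stop at time $n$, with $D_n=\infty$ if this is impossible. Define

$$\tau_k=\min_n\,(n+kD_n),\qquad \Delta_k=\tau-\tau_k\ge0.$$

The penalty $\Delta_k$ is determined by the rule and the observed data. It vanishes if $\tau$ is $k$-stable.

**Corollary 3.2** (An interval for every stopping rule)**.** *Let the records be i.i.d. and let $\tau$ be any finite stopping time. Fix a positive integer $k$ in advance, let $\bar\Phi(z)=\alpha/2$, and put $C=(2k+6)(4+z+z^2/2)$. With probability at least $1-\alpha$,*

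$$\mu\in\bar X_\tau\pm\frac{z\hat\sigma_\tau+(C+\Delta_k)/\sqrt\tau}{\sqrt\tau-z}, \tag{4}$$

*where the interval is taken to be $[0,1]$ if $\tau\le z^2$.*

*Proof.* Each $D_n$ is a universally measurable function of the first $n$ records and changes by at most one when a record is replaced. Hence $\tau_k$ is a $k$-stable stopping time for the completed filtration, and (2) applies to it in both directions. Now use $|S_\tau-S_{\tau_k}|\le\Delta_k$ and

$$\sqrt{V_{\tau_k}+c^2}\le\sqrt{V_\tau+c^2}\le\hat\sigma_\tau\sqrt\tau+|S_\tau|/\sqrt\tau+c,$$

and solve for $|S_\tau|/\tau$. $\square$

For positive variance, (4) has normal width whenever $k+\Delta_k=o(\sqrt\tau)$. The classical fixed-width rule [2] is an example.

**Proposition 3.3** (The fixed-width rule)**.** *Let the $X_i$ be i.i.d. with variance $\sigma^2$. Fix $\eta>0$ and an integer $k\ge2/\eta$, and let*

$$\tau=\min\{n\ge\eta z^2/d^2:\ z\hat\sigma_n/\sqrt n\le d\}.$$

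*The interval (4) is valid for every $d>0$ and every distribution on $[0,1]$. If $\sigma^2>\eta$, then as $d\to0$ we have $\tau\sim z^2\sigma^2/d^2$ almost surely, and the half-width is at most $d+O_{\mathsf P}(d^2\log(1/d))$.*

*Proof.* Validity is Corollary 3.2, and the claim about $\tau$ follows from the strong law. It remains to show that $\Delta_k=O_{\mathsf P}(\log(1/d))$.

Put $\delta=d^2/z^2$. The rule stops at the first $n\ge\eta/\delta$ with $Q_n\le\delta n^2$, so $\tau=O(d^{-2})$ surely. We have $Q_j-Q_{j-1}\le(X_j-\bar X_{j-1})^2$. Apply the strong law to $\bar X_{j-1}$, and Hoeffding's inequality to the $Y_j^2$ with a union bound over $O(d^{-4})$ windows. For a constant $A$, with probability tending to one,

$$Q_{n'}-Q_n\le(n'-n)(\sigma^2+\eta/4)+A\log(1/d)\quad\text{for all }\eta/\delta\le n\le n'\le\tau.$$

Take $n'=\tau-1$. Then $Q_{n'}>\delta n'^2$, and $\delta(n+n')\ge\sigma^2+3\eta/4$ with probability tending to one. Replacing one value changes $Q_n$ by at most one, so for $\eta/\delta\le n\le n'$,

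$$D_n\ge Q_n-\delta n^2\ge\delta(n'^2-n^2)-(Q_{n'}-Q_n)\ge(n'-n)\eta/2-A\log(1/d).$$

Since $D_n=\infty$ for smaller $n$, we obtain $\Delta_k\le1+kA\log(1/d)$. $\square$

### 3.3 The exact price for Brownian observations

Now observe the path $\mu t+B_t$, where $B$ is a standard Brownian motion. At time $t$ the standard error is $t^{-1/2}$, and the $z$-statistic at the true mean is $Z_t=B_t/\sqrt t$. Write $\iota$ for the path $t\mapsto t$.

For $L\ge0$, let $\mathcal T_L$ be the set of stopping times on continuous paths, with values in $(0,\infty)$, such that

$$\tau(x+\varepsilon\iota)^{-1/2}\le\tau(x)^{-1/2}+L\varepsilon\quad\text{for all paths }x\text{ and all }\varepsilon>0. \tag{5}$$

This condition concerns only a common shift of all the data, and only in one direction.

**Theorem 3.4** (Worst-case law of the $z$-statistic)**.** *Let $G$ be standard normal and $\xi$ an independent standard exponential. For every $\mu$, every $L\ge0$ and every real $q$,*

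$$\sup_{\tau\in\mathcal T_L}\mathsf P(Z_\tau\ge q)=\mathsf P(G+L\xi\ge q). \tag{6}$$

The proof is in Section 5. For $L>0$, the right side equals $\bar\Phi(q)+e^{1/(2L^2)-q/L}\Phi(q-1/L)$. The smallest constant critical value valid over $\mathcal T_L$ is thus the upper $\alpha$-quantile of $G+L\xi$. For small $L$, it exceeds the normal quantile by $L+O(L^2)$.

### 3.4 Invalidity without the correction

The term of order $k$ in (2) cannot be removed, even for fair coin flips.

**Proposition 3.5.** *Let the $X_i$ be i.i.d. Bernoulli$(1/2)$, $z\ge0$ and $\gamma<1/16$. There are arbitrarily large $k$, and rules satisfying both parts of Definition 2.1, for which*

$$\mathsf P\left(S_\tau\ge z\sqrt{V_\tau+c^2}+\gamma k\right)>\bar\Phi(z).$$

*Proof.* Let $n$ be even and $k=\lfloor2\varepsilon\sqrt n\rfloor$. Let $T$ be $2n-kS_n$ clipped to $[3n/2,5n/2]$. By the central limit theorem, the probability converges as $n\to\infty$ to

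$$\mathbb E\,\bar\Phi\left(\frac{z\sqrt{t+64\varepsilon^2}+4\gamma\varepsilon-G}{\sqrt{t-1}}\right),$$

where $t$ is $2-\varepsilon G$ clipped to $[3/2,5/2]$. At $\varepsilon=0$ this equals $\bar\Phi(z)$. With $\phi$ the normal density, its derivative there is

$$\mathbb E\left[\phi(z\sqrt2-G)\left(\tfrac12G(G-z/\sqrt2)-4\gamma\right)\right]=\frac{\phi(z)}{\sqrt2}\left(\frac14-4\gamma\right)>0.$$

Choose $\varepsilon$ small and then $n$ large. $\square$

Here $k$ is a small multiple of $\sqrt\tau$. So the normal width is available uniformly over $k$-stable rules when $k=o(\sqrt\tau)$, while the uncorrected bound can fail even asymptotically when $k$ is of order $\sqrt\tau$.

## 4 Proof of validity under stable rules

We construct a concave functional $h$ of the capital process. It plays the role of a solution to Stein's equation [14] for a rejection indicator with an exponential tail attached. The sensitivity of $\tau$ creates an error term, and the exponential tail absorbs it.

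**Step 0: Notation.** Fix $\alpha\in(0,1/2]$ and put $s=c/(c-1)$. Since $c\ge8$, we have $s\le8/7$.

A *product* is a function $M(\lambda)=\prod_j(1+\lambda y_j)$ with finitely many $y_j\in[-1,1]$. It is positive and log-concave on $[-1/c,1/c]$. Write $V(M)=\sum_jy_j^2$, and write $M^{-i}$ for $M$ with its $i$th factor removed. For real $\theta$, let $F(\lambda)=e^{-\theta\lambda}M(\lambda)$ and

$$u_\theta(M)=\int_{-1/c}^0F,\qquad v_\theta(M)=\int_0^{1/c}F,\qquad h_\theta(M)=\min\{(1-\alpha)u_\theta(M),\ \alpha v_\theta(M)\}.$$

As $\theta$ increases, $u_\theta$ increases from $0$ to $\infty$ and $v_\theta$ decreases from $\infty$ to $0$. Let $\theta^*(M)$ be the unique point at which the two terms in the minimum agree. Since $e^{-s|\lambda|}\le1+\lambda y\le e^{s|\lambda|}$,

$$\text{adding or removing one factor changes }\theta^*\text{ by at most }s. \tag{7}$$

Let $\pi(\theta)=\frac2ce^{2(\theta-2c)/c}\mathbf 1\{\theta\le2c\}$. This is a probability density, with distribution function $\psi(\theta)=\min\{1,e^{2(\theta-2c)/c}\}$. Define

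$$h(M)=\int h_\theta(M)\pi(\theta)\,d\theta,\qquad\Psi(M)=\psi(\theta^*(M)-s).$$

We will prove that

$$\mathsf P(\theta^*(M_\tau)\ge3c)\le\alpha. \tag{8}$$

Lemmas 4.4 and 4.5 then give (2) and (3).

**Step 1: A deterministic inequality.** The rearrangement in the next proof is of the same kind as the Chebyshev steps in [8, 10].

**Lemma 4.1.** *Every product satisfies $\sum_iy_i\,h(M^{-i})\ge\Psi(M)-\alpha$.*

*Proof.* We first show that for each $\theta$,

$$\sum_iy_i\,h_\theta(M^{-i})\ge\mathbf 1\{\theta\le\theta^*(M)-s\}-\alpha+(\theta-c)h_\theta(M). \tag{9}$$

Write $u=u_\theta(M)$ and $v=v_\theta(M)$. Since $\sum_iy_iM^{-i}=M'$, integration by parts gives

$$\sum_iy_iu_\theta(M^{-i})=1-F(-1/c)+\theta u,\qquad\sum_iy_iv_\theta(M^{-i})=F(1/c)-1+\theta v.$$

**Case 1:** $\theta\le\theta^*(M)-s$. By (7), $h_\theta=(1-\alpha)u_\theta$ at $M$ and at every $M^{-i}$. Also $u\le v$, because $\alpha\le1/2$.

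We claim that $F(-1/c)\le cu$. Otherwise $F$ starts above its average $cu$ on $[-1/c,0]$, so it falls below $cu$ somewhere in that interval. By log-concavity it stays below $cu$ afterwards, which gives $v<u$, a contradiction. The left side of (9) is therefore at least $(1-\alpha)(1+(\theta-c)u)$, as required.

**Case 2:** $\theta>\theta^*(M)-s$. Let $\kappa=h_\theta/v_\theta=\min\{(1-\alpha)u_\theta/v_\theta,\alpha\}$. Removing a factor with $y_i>0$ increases $u_\theta$ and decreases $v_\theta$. For $y_i<0$ the reverse holds. Hence $y_i\kappa(M^{-i})\ge y_i\kappa(M)$, and

$$\sum_iy_ih_\theta(M^{-i})\ge\kappa(M)\,(F(1/c)-1+\theta v)\ge-\alpha+\theta h_\theta(M).$$

This proves (9).

Now integrate (9) against $\pi$. The function $e^{\theta/c}h_\theta(M)$ is nondecreasing in $\theta$, and $\int(\theta-c)e^{-\theta/c}\pi(\theta)\,d\theta=0$. Therefore $\int(\theta-c)h_\theta(M)\pi(\theta)\,d\theta\ge0$. $\square$

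**Step 2: The effect of one more observation.** Define

$$r(M)=\frac s2\,e^{s/c}\,\min\left\{\frac{s^2}{V(M)},\frac2{c^2}\right\}\sup_{|\theta-\theta^*(M)|\le s}\pi(\theta).$$

**Lemma 4.2.** *If $Y\in[-1,1]$ has mean zero and variance $\sigma^2$, then*

$$0\le h(M)-\mathbb E\,h\big((1+\lambda Y)M\big)\le\sigma^2r(M).$$

*Proof.* Put $a(\theta)=\alpha v_\theta(M)-(1-\alpha)u_\theta(M)$ and

$$b(\theta)=-a'(\theta)=\alpha\int_0^{1/c}\lambda F+(1-\alpha)\int_{-1/c}^0|\lambda|F.$$

We have $h_\theta=\alpha v_\theta-a_+$. The new factor changes $a$ to $a+Yb$ and preserves the mean of $v_\theta$. With $x=a/b$, the difference in the lemma is thus

$$\int b(\theta)\,J(x(\theta))\,\pi(\theta)\,d\theta,\qquad J(x)=\mathbb E(x+Y)_+-x_+.$$

The function $J$ is nonnegative, vanishes outside $(-1,1)$, and has integral $\sigma^2/2$.

Since $|b'|\le b/c$, we have $x'=-1-xb'/b\le-1/s$ wherever $|x|\le1$. Also $x(\theta^*)=0$. So $\{\theta:|x(\theta)|<1\}$ is an interval within distance $s$ of $\theta^*$, and $b\le e^{s/c}b(\theta^*)$ on it. After changing variables from $\theta$ to $x$, it remains to show that $b(\theta^*)\le\min\{s^2/V(M),2/c^2\}$.

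Take $\theta=\theta^*$ and $\ell=\log F$. Then $-\ell''\ge V(M)/s^2$, so

$$\begin{aligned}\frac{V(M)}{s^2}\,b(\theta^*)&\le\alpha\int_0^{1/c}(\ell'(0)-\ell')F+(1-\alpha)\int_{-1/c}^0(\ell'-\ell'(0))F\\&=\ell'(0)a(\theta^*)+1-\alpha F(1/c)-(1-\alpha)F(-1/c)\le1.\end{aligned}$$

Finally, $F$ is log-concave with $F(0)=1$, so $F\le1$ on one side of zero. As $u\le v$ at $\theta^*$, this gives $u\le1/c$. Hence $b(\theta^*)\le2(1-\alpha)u/c\le2/c^2$. $\square$

Put $\theta_1=2c+(k+3)s$. Since $(k+4)s=(c/2+1)s<c$, we have $\theta_1+s<3c$.

**Lemma 4.3.** *If $\widetilde M$ is obtained from $M$ by adding or removing at most $k+2$ factors in total, then*

$$\frac k4\,\big(V(\widetilde M)+k+2\big)\,r(\widetilde M)\le\Psi(M)\,\mathbf 1\{\theta^*(M)\le\theta_1\}.$$

*Proof.* By (7), every $\theta$ in the supremum defining $r(\widetilde M)$ is within $(k+3)s$ of $\theta^*(M)$. Thus $\pi(\theta)=0$ if $\theta^*(M)>\theta_1$. In all cases,

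$$\pi(\theta)\le\frac2c\,\psi(\theta)\le\frac2c\,e^{2(k+4)s/c}\,\Psi(M)=\frac2c\,e^{(1+2/c)s}\,\Psi(M).$$

Also,

$$\big(V(\widetilde M)+k+2\big)\min\left\{\frac{s^2}{V(\widetilde M)},\frac2{c^2}\right\}\le s^2+\frac1c.$$

Using $k/c\le1/2$, $c\ge8$ and $s\le8/7$, the coefficient of $\Psi(M)$ is at most

$$\frac k{4c}\,s\left(s^2+\frac1c\right)e^{(1+3/c)s}\le\frac17\left(\frac{64}{49}+\frac18\right)e^{11/7}<0.99.\qquad\square$$

**Step 3: Removing one observation from the stopping rule.** Both conditions in Definition 2.1 are preserved by truncation at a fixed $n$. It suffices to prove (8) for bounded rules and then let $n\to\infty$.

Let $(\mathcal F_t)$ be the filtration of the records. For $t\ge i$, put

$$H_t^i=h(M_t^{-i}),\qquad d_t^i=H_t^i-\mathbb E[H_{t+1}^i\mid\mathcal F_t].$$

By Lemma 4.2, $0\le d_t^i\le\operatorname{Var}(Y_{t+1})\,r(M_t^{-i})$.

Let $\nu$ be a bounded stopping time and $A_i=\{\nu\ge i\}\in\mathcal F_{i-1}$. Let $\nu_i$ be a bounded stopping time that does not depend on $W_i$ and is at least $i$ on $A_i$. Then $\mathbf 1_{A_i}H^i_{\nu_i}$ is independent of $Y_i$, so $\mathbb E[\mathbf 1_{A_i}Y_iH^i_{\nu_i}]=0$. Lemma 4.1 and optional stopping, conditionally on $\mathcal F_i$, give

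$$\begin{aligned}\mathbb E\,\Psi(M_\nu)-\alpha&\le\sum_i\mathbb E\left[\mathbf 1_{A_i}Y_i(H^i_\nu-H^i_{\nu_i})\right]\\&=\sum_i\mathbb E\left[\mathbf 1_{A_i}Y_i\left(\sum_{\nu\le t<\nu_i}d_t^i-\sum_{\nu_i\le t<\nu}d_t^i\right)\right]=:R.\end{aligned}$$

In each case below we show that

$$R\le\mathbb E\left[\Psi(M_\nu)\mathbf 1\{\theta^*(M_\nu)\le\theta_1\}\right]. \tag{10}$$

Since $\Psi(M)=1$ when $\theta^*(M)>\theta_1$, subtraction then gives

$$\mathsf P(\theta^*(M_\nu)>\theta_1)\le\alpha. \tag{11}$$

**Case (a).** Take $\nu=\tau$, and let $\nu_i$ be the essential infimum of $\tau$ over $W_i$ with the other records fixed. This is a stopping time, and $\nu_i\le\tau\le\nu_i+k$ almost surely.

On $A_i$, let $r_i$ be the maximum of $r(M_t^{-i})$ over $\nu_i\le t<\nu_i+k$, and set $r_i=0$ elsewhere. Then $r_i$ is independent of $W_i$. Let $\sigma^2$ be the common variance. We have $\mathbb E(-Y_i)_+\le\sigma/2\le1/4$, so

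$$R\le\sum_ik\sigma^2\,\mathbb E[(-Y_i)_+r_i]\le\frac k4\sum_i\sigma^2\,\mathbb E r_i=\frac k4\,\mathbb E\sum_iY_i^2r_i\le\frac k4\,\mathbb E\left[V_\tau\max_ir_i\right].$$

Each product $M_t^{-i}$ involved differs from $M_\tau$ by at most $k+1$ factors. In particular, $V_\tau\le V(M_t^{-i})+k+2$. Lemma 4.3 gives (10), and (11) gives (8).

**Case (b).** Let $U$ be an independent uniform variable on $(0,1)$, included in $\mathcal F_0$. Let $T_i$ be the value of $T$ after replacing $X_i$ by $\mu$. Take

$$\nu=\lfloor T+U\rfloor,\qquad\nu_i=\lfloor T_i+U\rfloor.$$

These are stopping times with $\{\nu_i\ge i\}=A_i$, and $\nu\in\{\tau,\tau+1\}$.

A term of $R$ can be positive only if $Y_i>0$ and $\nu\le t<\nu_i$, or if $Y_i<0$ and $\nu_i\le t<\nu$. In the first situation $T_i-T\le k|Y_i|$, and in the second $T-T_i\le k|Y_i|$. Given the records, the expected number of such $t$ is therefore at most $k|Y_i|$, and each satisfies $|t-\tau|\le k$.

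Let $r^*$ be the maximum of $r(M_t^{-i})$ over $1\le i\le t$ and $|t-\tau|\le k$. It does not depend on $U$. Every variance is at most $1/4$, so

$$R\le\frac k4\,\mathbb E[V_{\tau+1}\,r^*].$$

Each product involved differs from both $M_\tau$ and $M_{\tau+1}$ by at most $k+2$ factors. Lemma 4.3 again gives (10). By (7), $\theta^*(M_\tau)\ge3c$ implies $\theta^*(M_\nu)\ge3c-s>\theta_1$. Hence (11) gives (8). $\square$

### 4.1 Auxiliary lemmas

The condition $\theta^*(M)\ge3c$ says that $u/(u+v)\le\alpha$ at $\theta=3c$. In this subsection, $F=e^{-3c\lambda}M$.

The next proof combines a logarithmic inequality of Fan, Grama and Liu [4] with a gamma tail bound of Harremoës [5]. We include both arguments.

**Lemma 4.4.** *Let $S=\sum_jy_j$, $V=V(M)$ and $\alpha=\bar\Phi(z)$ with $z\ge0$. If $S\ge z\sqrt{V+c^2}+c(4+z^2/2)$, then $\theta^*(M)\ge3c$.*

*Proof.* The function

$$\omega(x)=\frac{x-\log(1+x)}{x^2}=\int_0^1\frac{t\,dt}{1+xt}$$

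is decreasing on $(-1,\infty)$, and $\log M(\lambda)=\lambda S-\lambda^2\sum_jy_j^2\,\omega(\lambda y_j)$. Since $y_j\ge-c$, the function $F$ is at least

$$e^{\lambda(S-3c+V/c)}(1-c\lambda)^{V/c^2}$$

for $\lambda>0$, and at most this quantity for $\lambda<0$. Put $m=1+V/c^2$ and let $\Gamma_m$ be a gamma variable with shape $m$. The substitution $x=1-c\lambda$ and the hypothesis on $S$ give

$$\frac u{u+v}\le\mathsf P\left(\Gamma_m\ge\frac{S-3c}c+\frac V{c^2}\right)\le\mathsf P\left(\Gamma_m\ge m+z\sqrt m+\frac{z^2}2\right).$$

Let $\rho(x)=x\sqrt{2m\,\omega(x)}$, an increasing bijection from $(-1,\infty)$ to $\mathbb R$. The variable $\rho(\Gamma_m/m-1)$ has density proportional to $e^{-\rho^2/2}\sqrt{\omega(x(\rho))}$. The second factor is decreasing, so this variable is stochastically smaller than a standard normal.

With $y=z/\sqrt m$, the inequality $1+y+y^2/2\le e^y$ gives $\rho(y+y^2/2)\ge z$. The last probability above is therefore at most $\bar\Phi(z)$. $\square$

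**Lemma 4.5.** *If $F(\lambda_0)\ge1/\alpha$ for some $\lambda_0\in[0,1/c]$, then $\theta^*(M)\ge3c$.*

*Proof.* By log-concavity and $F(0)=1$, we have $F(\lambda+\lambda_0)\ge F(\lambda)F(\lambda_0)$ for $\lambda\in[-1/c,0]$. Integrating gives $u+v\ge u/\alpha$. $\square$

## 5 Proof of the Brownian theorem

The class $\mathcal T_L$ is invariant under adding a drift to the path, so we may take $\mu=0$.

**Step 1: A differential inequality.**

**Lemma 5.1.** *Let $\tau\in\mathcal T_L$ take values in $[t_0,t_1]\subset(0,\infty)$. Let $\varphi$ be bounded and nondecreasing, with a bounded continuous derivative. Then*

$$\mathbb E[\varphi(Z_\tau)-L\varphi'(Z_\tau)]\le\mathbb E\varphi(G).$$

*Proof.* Let

$$f(x)=e^{x^2/2}\int_x^\infty(\varphi(y)-\mathbb E\varphi(G))e^{-y^2/2}\,dy.$$

Then $f$ and $f'$ are bounded, $f$ is twice continuously differentiable, and $xf-f'=\varphi-\mathbb E\varphi(G)$. Put $g(x,t)=t^{-1/2}f(x/\sqrt t)$. Direct differentiation gives

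$$\partial_tg+\tfrac12\partial_x^2g=-\tfrac12t^{-3/2}\varphi'(x/\sqrt t).$$

Let $\tau_\varepsilon=\tau(B-\varepsilon\iota)$ and $I(\varepsilon)=\mathbb E\,g(B_{\tau_\varepsilon},\tau_\varepsilon)$. We evaluate $I$ in two ways. By the Cameron–Martin formula,

$$I(\varepsilon)=\mathbb E\left[e^{-\varepsilon B_\tau-\varepsilon^2\tau/2}\,g(B_\tau+\varepsilon\tau,\tau)\right].$$

Differentiating under the expectation gives

$$I'(0)=-\mathbb E[Z_\tau f(Z_\tau)-f'(Z_\tau)]=\mathbb E\varphi(G)-\mathbb E\varphi(Z_\tau).$$

By Itô's formula and optional stopping,

$$I(\varepsilon)-I(0)=-\mathbb E\int_\tau^{\tau_\varepsilon}\varphi'(Z_t)\,\frac{dt}{2t^{3/2}},$$

where the integral is signed. It is nonpositive if $\tau_\varepsilon\le\tau$. Otherwise, (5) gives $\tau^{-1/2}-\tau_\varepsilon^{-1/2}\le L\varepsilon$. In both cases the integral is at most

$$L\varepsilon\,\sup\{\varphi'(Z_t):0\le\tau^{-1/2}-t^{-1/2}\le L\varepsilon\}.$$

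Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Path continuity and bounded convergence give $I'(0)\ge-L\,\mathbb E\varphi'(Z_\tau)$. $\square$

**Step 2: The upper bound.** Let $\chi$ be bounded and nondecreasing, with a bounded continuous derivative. Put $\varphi(x)=\mathbb E\chi(x+L\xi)$. Integration by parts gives $\varphi-L\varphi'=\chi$, so Lemma 5.1 yields

$$\mathbb E\chi(Z_\tau)\le\mathbb E\chi(G+L\xi).$$

Clipping a rule to $[t_0,t_1]$ preserves (5). Letting $t_0\to0$ and $t_1\to\infty$ extends the inequality to all of $\mathcal T_L$. Letting $\chi$ decrease to $\mathbf 1_{[q,\infty)}$ proves the upper bound in (6).

**Step 3: Sharpness.** For $L=0$, take a constant $\tau$. For $L>0$, fix $b>0$, $\gamma>1$ and a positive integer $N$. Put

$$t_j=\gamma^j,\qquad\rho_j=\min\{L(Z_{t_j}-b)_+,1\},\qquad\tau=\min\left\{t_{N+1},\ \min_{1\le j\le N}t_j/\rho_j^2\right\}.$$

Each $t_j/\rho_j^2\in[t_j,\infty]$ is known at time $t_j$, so $\tau$ is a stopping time. A shift by $\varepsilon\iota$ adds $\varepsilon\sqrt{t_j}$ to $Z_{t_j}$ and changes $\rho_j/\sqrt{t_j}$ by at most $L\varepsilon$. Since $\tau^{-1/2}$ is the maximum of these quantities and a constant, $\tau\in\mathcal T_L$.

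Let $j\le N$ be the first index with $Z_{t_j}>b$, if there is one. Then $\tau=t_j/\rho_j^2$ unless $\rho_j<\gamma^{-1/2}$. By the Markov property, given the path up to $t_j$, the $z$-statistic at time $t_j/\rho_j^2$ has the law of $\rho_jZ_{t_j}+\sqrt{1-\rho_j^2}\,G$.

As $\gamma\to\infty$, the vector $(Z_{t_1},\dots,Z_{t_N})$ converges in law to independent standard normals. Now let $N\to\infty$. The law of $Z_\tau$ tends to that of

$$\rho G_b+\sqrt{1-\rho^2}\,G,\qquad\rho=\min\{L(G_b-b),1\},$$

where $G_b$ is a standard normal conditioned to exceed $b$, independent of $G$.

Finally, let $b\to\infty$. Then $b(G_b-b)$ converges in law to $\xi$, so $\rho\to0$ in probability and $\rho G_b$ converges in law to $L\xi$. The law of $G+L\xi$ is continuous, which proves (6). $\square$

## 6 Discussion

The sensitivity of the sample size to the data controls the price of optional stopping. For Brownian observations, a one-sided Lipschitz bound on the standard error costs exactly one exponential variable in the worst case. For i.i.d. bounded observations, a $k$-stable rule costs a number of observations proportional to $k$.

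The constants for bounded data are not sharp. At $z=2$, the additive term in (2) is $12k+36$, while Proposition 3.5 only forces $k/16$. The interval is therefore most useful when $\tau\sigma^2$ is large compared with $k^2$.

Our proofs use independent draws. They do not give a finite-population correction, and they do not settle the question in [8] of whether Gaffke's statistic is valid for the sequential without-replacement e-variables. An analogue of Theorem 3.1 for rules that are stable under swapping two units of a finite population would be a natural next step.

## References

[1] F. J. Anscombe. Large-sample theory of sequential estimation. *Proceedings of the Cambridge Philosophical Society*, 48:600–607, 1952.

[2] Y. S. Chow and H. Robbins. On the asymptotic theory of fixed-width sequential confidence intervals for the mean. *The Annals of Mathematical Statistics*, 36(2):457–462, 1965.

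[3] V. Deep, A. Bassamboo, and S. Juneja. Asymptotic optimality theory of confidence intervals of the mean. arXiv:2501.19126, 2025.

[4] X. Fan, I. Grama, and Q. Liu. Exponential inequalities for martingales with applications. *Electronic Journal of Probability*, 20(1):1–22, 2015.

[5] P. Harremoës. Bounds on tail probabilities for negative binomial distributions. *Kybernetika*, 52(6):943–966, 2016.

[6] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *The Annals of Statistics*, 49(2):1055–1080, 2021.

[7] D. Martinez-Taboada and A. Ramdas. Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694, 2026.

[8] C. Mathis. A note on demi-supermartingales for sampling without replacement. Preprint, 2026.

[9] E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40(12):837–842, 1934.

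[10] J. Ming, A. Ramdas, Y. Shen, R. Wang, and I. Waudby-Smith. Combining e-values using demi-supermartingales. Preprint, 2026.

[11] J. Ming, A. Ramdas, Y. Shen, R. Wang, and I. Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026.

[12] M. A. Proschan and S. A. Hunsberger. Designed extension of studies based on conditional power. *Biometrics*, 51(4):1315–1324, 1995.

[13] J. Shin, A. Ramdas, and A. Rinaldo. Are sample means in multi-armed bandits positively or negatively biased? arXiv:1905.11397, 2019.

[14] C. Stein. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, 2:583–602, 1972.

[15] N. Vlassis and P. S. Thomas. An exact distribution-free test for means of nonnegative random variables. arXiv:2607.08415, 2026.

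[16] L. Wang, Y. Chen, and J. Lu. Sharp characterization of bias in post-bandit inference. arXiv:2608.01069, 2026.

[17] I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society Series B*, 86(1):1–27, 2024.

[18] M. Woodroofe. Very weak expansions for sequential confidence levels. *The Annals of Statistics*, 14(3):1049–1067, 1986.
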